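# Approximating Set-Covering Column Generation Bounds for Capacitated Routing in Almost-Linear Time

Claude

*Autonomous unpublished manuscript*

**Abstract**

Column Generation (CG) bounds for capacitated routing are usually computed by calling, many times, a pricing algorithm whose running time is proportional to the vehicle capacity. We approximate the whole bound in almost-linear time. We consider `Set-Covering` models with one capacity constraint and an unlimited fleet, whose columns are walks in a graph with $m$ arcs. Each element must be serviceable alone at positive cost, and each piece of a walk must be cheap to connect to the depot. These conditions hold for $q$-routes and $ng$-routes in metric vehicle routing, and for non-elementary routes in arc routing.

On $L$-bit data, our deterministic algorithm takes time $m^{1+o(1)}(L/\varepsilon)^{O(1)}$. It returns a dual vector whose value is at least $1-\varepsilon$ times the CG bound. This vector satisfies the constraint of every route from which services can be removed at no extra cost, which includes all elementary routes in the models above. The capacity is not relaxed, and the number of services per route is unrestricted. An analogous guarantee holds for the intersection sub-problem of Porumbel's Integer Ray Method, for non-negative rays.

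## 1 Introduction

The CG bound of a capacitated routing problem is the optimum of a dual Linear Program (LP) with one constraint per route:

$$\mathrm{OPT}=\max\{\mathbf b^\top\mathbf x:\ \mathbf a^\top\mathbf x\le c_a\text{ for every route},\ \mathbf x\ge\mathbf 0_n\}.\tag{1.1}$$

Each element $i\in[1..n]$ has an integer demand $b_i\ge1$ and an integer weight $w_i\in[1..C]$, where $C$ is the capacity. The routes are described by a directed multigraph $G$ with $m$ arcs and two depot vertices $o,o'$. An arc $e$ has an integer cost $c_e\ge0$, and it either *services* one element or is a *deadhead* arc.

The *load* of a walk is the total weight of its services, counted with repetition. A *route* is a walk from $o$ to $o'$ of load at most $C$. Its service vector $\mathbf a$ counts the services of each element, and $c_a$ is its cost. We make two assumptions.

**(A1)** For each $i$, some route services $i$ once and nothing else. The least cost $d_i$ of such a route is positive.

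**(A2)** Suppose a walk $Q$ of load at most $C$ begins with an arc servicing $i$ and ends with an arc servicing $j$. Then some route has the service vector of $Q$ and cost at most $c(Q)+d_i+d_j$.

A route is *proper* if every non-zero integer vector $\mathbf a'$ with $\mathbf 0_n\le\mathbf a'\le\mathbf a$ is the service vector of a route of cost at most $c_a$. In the models of Section 4, all elementary routes are proper. A vector that satisfies the constraints of the proper routes therefore gives a valid lower bound for the routing problem.

Let $m$, $C$, $1/\varepsilon$ and all $c_e,b_i$ be smaller than $2^L$. Our main result, Theorem 1 in Section 3.3, is the following.

> Under (A1) and (A2), one can deterministically compute, in time $m^{1+o(1)}(L/\varepsilon)^{O(1)}$, a vector $\mathbf x\ge\mathbf 0_n$ that satisfies the constraints of all proper routes and has $\mathbf b^\top\mathbf x\ge(1-\varepsilon)\mathrm{OPT}$.

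If all routes are proper, this approximates (1.1) itself. The method rests on three steps.

1. *Cut routes at their heaviest services.* After a small random share of the services is removed, only $O(1/\varepsilon)$ weights need exact treatment. The load of each stretch between them can be estimated.
2. *Estimate loads by a random counter.* Flows move through a graph with few layers. Local prices force them to change layers at the correct frequency, up to a small total error.
3. *Carry exact loads across a stretch.* There can be $C+1$ load values. We process them by recursive halving, so that each vertex takes part in few sub-problems.

### 1.1 Context and Related Ideas

#### 1.1.1 Column generation with large-range weights

Pricing over $q$-routes [7] or $ng$-routes [3] by Dynamic Programming (DP) uses one state per vertex of $G$ and load value. For arc routing on a graph $(V,E)$, Letchford and Oukil [13] price in time $O(C(|E|+|V|\log|V|))$.

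Porumbel [17] proposed the Integer Ray Method to avoid the factor $C$. It replaces pricing by the *intersection sub-problem*: given an integer ray $\mathbf r$, find the largest $t^*$ such that $t^*\mathbf r$ is feasible. The method is proved to converge finitely, with no polynomial bound on its running time. Its experiments tolerate large capacities but slow down on large graphs. The present work was prompted by asking whether both difficulties can be removed together.

General covering schemes [16, 9] have provable running times, but their bounds on the number of pricing calls grow at least linearly with $n$. The classical approximation scheme for one restricted shortest path already takes time proportional to the number of arcs times the number of vertices [14]. The faster directed algorithms of [1] relax the budget and are almost linear on dense graphs. The length-constrained flow algorithms of [11] are polynomial in the length bound.

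Near-linear time for fixed accuracy is known for the bin packing LP, where items can be grouped by size (see [12]), and for the Held–Karp bound [5]. We know of no such result for the routing LP (1.1) with binary-encoded weights.

#### 1.1.2 Techniques that we use

Our only external subroutine is almost-linear-time minimum-cost flow [4]. Several other ingredients adapt known ideas.

- Letting variables grow in proportion to their current value comes from positive linear programming [15, 18]. It was combined with blocking flows in [2].
- The outer price update follows the covering schemes [16, 9].
- Randomized rounding of arc lengths was used for constrained shortest paths in [6].
- Removing every $k$-th item in sorted order is a form of linear grouping [8].
- Halving an interval while discarding vertices whose potential is nearly settled resembles the offline shortest-path algorithm of [10].

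The main work is to make these ideas cooperate when routes are long, prices have both signs, and the capacity is exact.

### 1.2 Paper Organization

Section 2 solves a flow sub-problem that does not refer to CG. Section 3 applies it to (1.1) and to the intersection sub-problem. Section 4 checks the assumptions for specific routing models, and Section 5 concludes.

## 2 Blocking Flows with Bounded Loads and Ordered Terminals

We take $\varepsilon=1/(3k)$ for an integer $k\ge4$ and set $\delta=\varepsilon^2/144$. The word *poly* stands for $(L/\varepsilon)^{O(1)}$, and $y^+=\max(y,0)$. All numbers have poly bits. Rounding is discussed in Section 3.4.

### 2.1 Main Building Blocks

**Minimum-cost flow.** An exact minimum-cost flow in a directed network with $N$ arcs and integer data can be computed deterministically in time $N^{1+o(1)}$ times a polynomial in the bit length [4].

Parallel arcs model convex piecewise-linear costs. The same algorithm gives single-source distances when there is no negative cycle: send one unit to each reachable vertex and read the distances along the arcs that carry flow.

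**Accounts.** Linear side constraints will be enforced by the following device.

**Definition 1.** An *account* has an accuracy $\eta\in(0,1)$, a finite set $\Theta$ of at least two *tests*, a rate $\gamma\le\eta^2/\ln|\Theta|$, and finitely many *ports*. Each port has a *volume* $F$, initially a positive *seed*. The account has a *balance* $\mathbf q\in\mathbb R^\Theta$, initially zero.

A unit deposit in a port raises its volume by one and adds a vector $\mathbf z\in[-1,1]^\Theta$ to the balance. One test is *null*: its coordinate is always zero. The *defect* is $\max_\theta q_\theta\ge0$.

Deposits arrive in rounds. At the start of a round, let $M$ be the total volume, put $\lambda=\eta/\ln|\Theta|$, and let $\boldsymbol\pi$ be the probability vector with $\pi_\theta\propto\exp(q_\theta/(\lambda M))$. During the round, a unit deposit is charged
$$\boldsymbol\pi^\top\mathbf z+3\eta.$$
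A port that starts the round with volume $F$ adds a surcharge of $2$ per unit beyond the first $\gamma F$ units.

**Proposition 1.** *After any number of rounds,*
$$\text{total charge}\ \ge\ \text{defect}+\eta\cdot(\text{deposited volume})-\eta\cdot(\text{sum of seeds}).$$

*Proof.* Define
$$\Psi(\mathbf q,M)=\lambda M\ln\Big(\frac1{|\Theta|}\sum_\theta e^{q_\theta/(\lambda M)}\Big).$$
This function starts at zero and is at least $\max_\theta q_\theta-\eta M$. It is $1$-Lipschitz in $\mathbf q$ for the maximum norm. By the power-mean inequality, it is non-increasing in $M$.

In one round, let the deposits without surcharge have volume $\mu\le\gamma M$ and vector sum $\mathbf g$. Since $\|\mathbf g\|_\infty\le\mu$, Hoeffding's lemma gives
$$\Psi(\mathbf q+\mathbf g,M)-\Psi(\mathbf q,M)\le\boldsymbol\pi^\top\mathbf g+\frac{\mu^2}{2\lambda M}\le\boldsymbol\pi^\top\mathbf g+\frac{\eta\mu}2.$$
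The other deposits, of volume $\mu'$ and sum $\mathbf g'$, raise $\Psi$ by at most $\mu'\le\boldsymbol\pi^\top\mathbf g'+2\mu'$. Thus $\Psi$ rises by at most the charge minus $2\eta(\mu+\mu')$. Sum over the rounds and apply the lower bound on $\Psi$. □

Whenever a port reaches its surcharge threshold, its volume grows by a factor of at least $1+\gamma$. If volumes are bounded, this happens in few rounds.

### 2.2 The Blocking Sub-problem

Let $K$ be the least multiple of $8/\varepsilon$ with $K\ge(32/(\varepsilon\delta))^2$. Set $\kappa=4K$ and $H=(1-\varepsilon)K+1$.

**Definition 2.** The input consists of a budget $0<B<C+1$, a tolerance $\xi>0$, and a directed network with the following data.

- Each arc has a non-negative integer load, a threshold $u_e>0$, and prices $p_e^-\le p_e^+$ with $p_e^+\ge0$. Its first $u_e$ units of flow pay $p_e^-$ each, and further units pay $p_e^+$.
- Each *source* and each *sink* has a vertex, a *label* in $[0..C]$, and a unit price in $[0,2]$. Every vertex that has a source has one with label $0$.

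A *stretch* is a walk from a source to a sink whose label is at least that of the source. A *flow* is a non-negative combination of stretches and cycles. Its *price* is the total paid on arcs, sources and sinks. Its *overload* is the flow-weighted sum of $\text{load}/B$ over all its cycles and over its stretches of load greater than $B$.

An arc is *blocked* if it carries at least $u_e/\kappa$. The *marginal price* of a walk counts $p_e^+$ for blocked arcs and $p_e^-$ for the others. It also includes the prices of the walk's source and sink, if it has them.

The *blocking sub-problem* asks for a flow such that:

(i) its price plus its overload is at most $\xi$;

(ii) every stretch of load at most $(1-\varepsilon)B$ has marginal price at least $-3\delta$.

We compute only the total flow on each arc, source and sink. The decomposition into walks is needed only in proofs, and it may be countable. The *size* $N$ of a network counts its vertices, arcs, sources and sinks. Adding flow never lowers a marginal price.

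### 2.3 The Case of Compatible Labels

In this subsection and the next, loads are measured in units of $B/K$.

**Proposition 2.** *Fix a current flow and a sub-network of size $N$ in which every source label is at most every sink label. Given $\xi'>0$, in time $N^{1+o(1)}\cdot\mathrm{poly}$ one can add a flow that raises price plus overload by at most $\xi'$. One can also compute values $\varphi(v,h)\in\mathbb R\cup\{+\infty\}$, for $h\in[0..H]$, such that afterwards, within the sub-network:*

*(a) every walk from a source to $v$ of load at most $h$ has marginal price at least $\varphi(v,h)-\delta$;*

*(b) every walk from $v$ to a sink of load at most $H-h$ has marginal price at least $-\varphi(v,h)-\delta$.*

*Proof.* Put $\sigma=\varepsilon K/8$, $\Pi=4/(\varepsilon K)$ and $\eta=\varepsilon\delta/640$.

**Layered network.** Copy each vertex into layers $0,\dots,H+2\sigma$, and note that $H+2\sigma\le K-\varepsilon K/2$. Write the load of an arc $e=(u,v)$ as $s_e+\rho_e$, with $s_e$ an integer and $\rho_e\in[0,1)$. Whenever the layers exist, give $e$ the copies
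$$(u,j)\to(v,j+s_e+\chi),\qquad\chi\in\{0,1\}.$$
If $\rho_e=0$, only $\chi=0$ is used. Add arcs $(v,j)\to(v,j+1)$ of zero price. Sources lie in layer $0$ and pay an extra fee $\Pi/\varepsilon$ per unit. Sinks lie in the last layer.

For $\rho_e>0$, the copies of $e$ leaving layer $j$ are the ports of an account with accuracy $\eta$, rate $\eta^2$ and one non-null test. A unit of flow on copy $\chi$ deposits volume $|\rho_e-\chi|$ and adds $\rho_e-\chi$ to that test. If these copies carry flow $f$ in total, with a fraction $\hat\rho$ on $\chi=1$, the defect is $f\cdot(\rho_e-\hat\rho)^+$.

**Rounds.** Perform $R$ rounds, with $R$ fixed below. Each round adds a minimum-price flow of arbitrary value from the sources to the sinks, with circulations allowed. A copy of $e$ pays $\Pi$ times its account charge, plus a price for $e$. If $e$ is blocked at the start of the round, that price is $p_e^+$. Otherwise it is $p_e^-$ for the first $u_e/\kappa$ units on this copy, and $p_e^+$ afterwards.

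All these costs are convex with non-negative final slopes, so a minimum exists. It is at most zero, since the zero flow is allowed.

An arc has at most $2K$ copies, so at most $(2K+1)u_e/\kappa\le u_e$ units ever pay $p_e^-$. The payments therefore cover the increase in price under Definition 2. Choose equal seeds whose sum is $\xi'/(\Pi\eta)$. Let $|f|$ be the total added source flow. Summing over the rounds and using Proposition 1 gives
$$\text{price increase}+\frac\Pi\varepsilon|f|+\Pi\sum\text{defects}+\Pi\eta\sum\text{deposited volumes}\le\xi'.\tag{2.1}$$

The price increase is at least $-\sum_eu_e|p_e^-|$. Hence every volume stays below $2^{\mathrm{poly}}$, independently of $R$. Each port thus reaches its surcharge threshold in at most poly rounds. Choose $R=\mathrm{poly}$ so that this number is at most $\eta R$.

**Overload.** Let $f$ be the sum of the $R$ layered flows. If $|f|>0$, start a random walk at a source chosen in proportion to its flow. At each vertex, choose an outgoing arc or a sink in proportion to $f$.

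Multiplied by $|f|$, the expected numbers of traversals are at most $f$, by induction on the number of steps. The walk therefore ends almost surely. The remainder of $f$ is a circulation, which splits at each vertex in the same proportions as $f$. Since all labels are compatible, every outcome of the walk is a stretch.

Given that the walk traverses $e$ from layer $j$, it takes $\chi=1$ with probability $\hat\rho$. Along the walk, put
$$E=\sum(\rho_e-\hat\rho)^+,\qquad Y=\sum(\hat\rho-\chi).$$
The sum $Y$ is a martingale sum, so $\mathbb E Y^2\le\mathbb E\sum\chi\le K$. The walk climbs at most $K-\varepsilon K/2$ layers, so its load satisfies $W\le K-\varepsilon K/2+E+Y$. Consequently
$$\frac WK\,\mathbf 1[W>K]\ \le\ \Pi\Big(W-K+\frac{\varepsilon K}4\Big)^+\ \le\ \Pi E+\Pi\Big(Y-\frac{\varepsilon K}4\Big)^+\ \le\ \Pi E+\frac{\Pi Y^2}{\varepsilon K}.$$
The stretches thus have overload at most $\Pi|f|\,\mathbb E E+\Pi|f|/\varepsilon$.

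The circulation cannot change layers. On each copy it uses, $s_e=0$ and $\hat\rho=0$, so the load of that copy equals $(\rho_e-\hat\rho)^+$. The sum of the defects is therefore $|f|\,\mathbb E E$ plus the total load of the circulation. Since $1/K\le\Pi$, the overload is at most $\Pi\sum\text{defects}+\Pi|f|/\varepsilon$. With (2.1), this proves the first assertion.

**Potentials.** At the optimum of a round, the right derivatives of the costs admit no negative cycle and no negative source–sink walk. This remains true if the price for $e$ is replaced by its final marginal price, which is no smaller. It also remains true after averaging over the rounds.

In the averaged network, copy $\chi$ of $e$ from layer $j$ costs at most the marginal price of $e$ plus
$$\Pi\,\bar\pi_{e,j}(\rho_e-\chi)+5\Pi\eta\,|\rho_e-\chi|,\tag{2.2}$$
where $\bar\pi_{e,j}\in[0,1]$ is the average probability of the non-null test. Define $\varphi(v,h)$ as the distance in this network from the sources to $(v,h+\sigma)$.

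Take any walk of load at most $H\le K$ and any starting layer. For each traversal, independently choose $\chi=1$ with probability $\rho_e$. Set $\bar\pi_{e,j}=0$ where no account exists. Each of the following events has probability at most $1/4$.

- The number of layers climbed exceeds the load by more than $\sigma$. Here the variance is at most $K\le\sigma^2/4$.
- The first terms of (2.2) sum to more than $\delta/4$. They form a martingale of variance at most $\Pi^2K\le\delta^2/64$.
- The second terms sum to more than $\delta/4$. Their expectation is at most $10\Pi\eta K=\delta/16$.

Some choice avoids all three events. Also, the source fee is at most $\delta/4$.

A walk in (a) therefore lifts to a walk from layer $0$ to $(v,h+\sigma)$, at an extra price of at most $3\delta/4$. A walk in (b) lifts in the same way to a walk from $(v,h+\sigma)$ to its sink. The definition of $\varphi$ gives (a), and the absence of negative source–sink walks gives (b). □

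### 2.4 The General Case: Halving the Label Range

**Proposition 3.** *The blocking sub-problem can be solved deterministically in time $N^{1+o(1)}\cdot\mathrm{poly}$.*

*Proof.* Every call of Proposition 2 uses $\xi'=\xi/2^{L+1}$.

**Recursion.** First call Proposition 2 on the whole graph, with the sources of label $0$ and all sinks. For the root label range $J=[0..2^L-1]$, define
$$I_J(v,h)=[\varphi(v,h)-2,\ \varphi(v,h)).$$
This interval is empty if $\varphi(v,h)=+\infty$.

For a dyadic label range $J$, let $V_J$ consist of the vertices $v$ for which some $I_J(v,h)$ is longer than $\delta$. If $V_J$ is empty, skip $J$ and its descendants. Otherwise work in the network induced by $V_J$.

If $J$ is a singleton, call Proposition 2 with the sources and sinks of that label. If not, let $J^-$ and $J^+$ be its lower and upper halves. Call Proposition 2 with the sources labelled in $J^-$ and the sinks labelled in $J^+$. Using the returned $\varphi$, set for $v\in V_J$
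$$I_{J^-}(v,h)=I_J(v,h)\cap[\varphi(v,h),\infty),\qquad I_{J^+}(v,h)=I_J(v,h)\cap(-\infty,\varphi(v,h)).$$
The intervals of all other vertices are empty. Recurse on both halves. There are at most $2^{L+1}$ calls, so (i) holds.

**Running time.** Fix $(v,h)$ and a recursion depth. The intervals $I_J(v,h)$ at this depth are disjoint subsets of an interval of length $2$. Hence $v$ lies in at most $2(H+1)/\delta$ sets $V_J$ per depth. Each arc, source and sink is scanned only when one of its vertices is present. All sub-networks together therefore have size $N\cdot\mathrm{poly}$.

**Property (ii).** Suppose a stretch $Q$ of load at most $(1-\varepsilon)K$ has final marginal price below $-3\delta$. Split $Q$ at any occurrence of a vertex $v$. Let $\alpha$ and $\beta$ be the final marginal prices of the prefix and suffix. Let $h$ be the prefix load rounded up, so that the suffix load is at most $H-h$.

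We claim that every range $J$ containing both labels of $Q$ satisfies, for all such splits,
$$I_J(v,h)\supseteq(\alpha+\delta,\ -\beta-\delta).\tag{2.3}$$
The right side is longer than $\delta$. Thus (2.3) implies that $Q$ lies in the network induced by $V_J$.

At the root, replace the source of $Q$ by the source of label $0$ at the same vertex, at an extra price of at most $2$. Then (a) and (b) give $\varphi-2\le\alpha+\delta$ and $\varphi\ge-\beta-\delta$. This proves (2.3) at the root.

Assume (2.3) for $J$. If both labels lie in $J^-$, the source of $Q$ takes part in the call for $J$, so $\varphi\le\alpha+\delta$. If both lie in $J^+$, its sink takes part, so $\varphi\ge-\beta-\delta$. In either case (2.3) passes to the corresponding half.

In the smallest range containing both labels, both the source and the sink take part. The two inequalities then give $\alpha+\beta\ge-2\delta$, a contradiction. □

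## 3 Blocking Flows in Dual LPs of CG Formulations

### 3.1 Network Construction and Pseudocode

Two shortest-path computations on the deadhead arcs give all $d_i$. A *scale* $D$ is a power of two with $1\le D<2\max_id_i$. Let $G_D$ be $G$ without the service arcs of the elements with $d_i>D$. A *budget* is a number $B=\frac12(1+\varepsilon)^j<C+1$, with $j\ge0$ an integer. There are $O(L)$ scales and $O(L/\varepsilon)$ budgets. Set
$$Z=\lceil(1+\ln n)/\varepsilon\rceil,\qquad\gamma=\min\Big\{\frac{\delta^2}{L+2},\ \frac\delta{Z+1}\Big\}.$$

**Accounts for exact loads.** For each scale $D$ and each arc $e$ of $G_D$ servicing an element $i$, create an account with accuracy $\delta$ and rate $\gamma$. It receives *entries* and *exits*, each carrying a value $\ell\in[0..C]$. An entry declares the load just before $e$, and an exit declares the load just after $e$. Their vectors are:

| Test | Entry $\mathbf z^{\rm in}(\ell)$ | Exit $\mathbf z^{\rm out}(\ell)$ |
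|---|---|---|
| $\theta\in[0..C+1]$ | $\mathbf 1[\ell+w_i\ge\theta]$ | $-\mathbf 1[\ell\ge\theta]$ |
| count | $-1$ | $1$ |
| null | $0$ | $0$ |

Consistent declarations cancel:
$$\mathbf z^{\rm in}(\ell)+\mathbf z^{\rm out}(\ell+w_i)=\mathbf 0.\tag{3.1}$$

**The network of a pair $(D,B)$.** Start from $G_D$. For each service arc $e$, add two vertices $e^-$ and $e^+$. Add an *entry arc* from the tail of $e$ to $e^-$, and an *exit arc* from $e^+$ to the head of $e$. Taking the entry arc represents performing $e$ as a *marked* service. For a current vector $\mathbf x$, the arcs have the following data.

| Arc | Load | $p^-$ | $p^+$ |
|---|---|---|---|
| deadhead | $0$ | $c_e/(12D)$ | $c_e/(12D)$ |
| service | $w_i$ | $(c_e-x_i)/(12D)$ | $c_e/(12D)$ |
| entry | $0$ | $(c_e-x_i)/(12D)-1+3\delta$ | $c_e/(12D)+1+3\delta$ |
| exit | $0$ | $-1+3\delta$ | $1+3\delta$ |

Each service, entry and exit arc has a volume $F$, equal to a seed plus all the flow it has carried so far. Its threshold is $\gamma F$. When $p^-=p^+$, the threshold is irrelevant and is set to $1$. The entry and exit arcs of $e$, over all budgets, are the ports of the account $(D,e)$. All seeds have a common value $2^{-O(L)}$, with sum at most $1/(48C\max_id_i)$.

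There is a source at $o$ with label $0$ and a sink at $o'$ with label $C-\lfloor B\rfloor$, both of price zero. Each $\ell\in[0..C]$ also defines:

- a candidate source at $e^+$, with label $\ell$ and price $1+\boldsymbol\pi^\top\mathbf z^{\rm out}(\ell)$;
- a candidate sink at $e^-$, with label $\ell-\lfloor B\rfloor$ and price $1+\boldsymbol\pi^\top\mathbf z^{\rm in}(\ell)$.

Here $\boldsymbol\pi$ is the current vector of the account $(D,e)$.

Divide $[0,2]$ into intervals of length $\delta$. Among the candidates at one vertex with prices in one interval, keep the source with the smallest $\ell$, or the sink with the largest $\ell$. Discard sinks with negative labels. Any candidate in a stretch can then be replaced by a retained one, at an extra price of at most $\delta$.

Both price functions are monotone step functions of $\ell$, with steps determined by the earlier deposits. There will be only poly such deposits per account, so this selection takes poly time per account. Each network has size $O(m/\delta)$.

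**Coverage and revenue.** The *coverage* $\mathrm{cov}_i$ is the total flow so far on all service and entry arcs of element $i$. The *cost* is the sum of $c_e$ times the flow so far, over all deadhead, service and entry arcs. In one phase, let $y_i$ be the part of the new coverage that lies within the thresholds. The *revenue* of the phase is $\sum_ix_iy_i$.

**Algorithm 1.** Throughout, $x_i=X\omega_i/b_i$. The number $T$ is fixed in Proposition 5.

```
 1: X ← 1/C;  ω_i ← 1 for all i;  x_best ← x
 2: while some ω_i > 0                                ▷ an epoch
 3:    X ← (1+ε) X
 4:    repeat T times                                 ▷ a phase
 5:       build all networks (D,B) from the current data
 6:       solve their blocking sub-problems, starting from zero flow
 7:       update all volumes and balances
 8:       ω_i ← ω_i (1 − y_i/b_i) for all i
 9:       ω_i ← 0 for all i with cov_i ≥ Z b_i
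10:    if b·x > b·x_best then x_best ← x
11: return (1 − 5ε) x_best
```

A phase is one round for each account $(D,e)$. The $j$-th blocking sub-problem of the run has tolerance $1/(48DCj^2)$.

Let $O_D$, $\Delta_D$ and $U_D$ be the total overload, defect and account deposits at scale $D$. By construction, $12D$ times the price of a flow equals its cost, minus its revenue, plus $12D$ times its account charges. Property (i) and Proposition 1 therefore give, after every phase,
$$\text{cost}+\sum_D12D\,(O_D+\Delta_D+\delta U_D)\ \le\ \text{total revenue}+\frac1C.\tag{3.2}$$

### 3.2 From Flows to Routes

The next statement uses (A2). It involves all routes, whether or not they are proper.

**Proposition 4.** *If $\mathbf x^*$ is feasible in (1.1), then after every phase*
$$\sum_ix_i^*\,\mathrm{cov}_i\ \le\ \text{cost}+\sum_D12D\,(O_D+\Delta_D).$$

*Proof.* Fix $D$. The *gain* of a walk in $G_D$ is the $\mathbf x^*$-value of its services minus its cost. A route has gain at most zero. Any walk of load at most $C$ has gain at most $2D$: trim it to its first and last services, and apply (A2).

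A walk of load $W$ can be cut greedily into pieces of load at most $C$, any two consecutive pieces weighing at least $C+1>B$. There are then at most $1+2W/B$ pieces. Applying this to many repetitions of a cycle of load $W$ shows that the cycle has gain at most $4DW/B$.

At each account, match entries to exits fractionally. An entry with value $\ell$ may be matched to an exit with value at least $\ell+w_i$. Let $\Delta$ be the defect of the account. By Hall's condition for threshold orders, the tests $\theta\in[0..C+1]$ allow a matching that leaves at most $\Delta$ entry volume unmatched. By the count test, at most $2\Delta$ exit volume is then unmatched.

Glue the stretches along these matchings. The declared values strictly increase at each gluing, so we obtain a combination of finite walks in $G_D$, called *chains*. An unmatched entry or exit is a *loose end* of its chain. Loose ends have total flow at most $3\Delta_D$.

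Along a stretch, the declared value grows by at least $\lfloor B\rfloor$. This covers the load of the stretch unless that load exceeds $B$, in which case we call the stretch *overloaded*. In a chain, consider the stretches that are not overloaded and the marked services other than a final loose one. Together they weigh at most $C$.

A chain with no loose end and no overloaded stretch is therefore a route. Now take a chain with $l$ loose ends and $s$ overloaded stretches, where $l+s\ge1$. Isolate its overloaded stretches and its final loose service, if any. The chain splits into at most
$$(s+1)+\min(l,1)+\sum(1+2W/B)\ \le\ 2l+5\sum W/B$$
pieces of load at most $C$, where the sums run over the overloaded stretches.

Each piece gains at most $2D$. The total gain at scale $D$ is thus at most $12D\Delta_D+10DO_D$. Sum over $D$. □

### 3.3 Feasibility and Convergence of the Global Process

Let $V=\mathbf b^\top\mathbf x_{\rm best}$, so that $V\ge1/C$. We first bound the revenue.

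While $\omega_i>0$, we have $y_i\le\gamma(Zb_i+1)\le\delta b_i$. It follows that $\omega_i\ge e^{-(1+\delta)Z}$ as long as $\omega_i$ is positive.

Put $\Omega=\sum_i\omega_i$. By Line 8, the revenue of a phase is at most $X$ times the decrease of $\Omega$. At the start of an epoch, $X\Omega\le(1+\varepsilon)V$. The revenue of the epoch is therefore at most $(1+\varepsilon)V$ times the relative decrease of $\Omega$.

The relative decreases of all epochs before the current one sum to at most $\ln n+(1+\delta)Z$. That of the current epoch is at most $1$. Hence, at any time,
$$\text{total revenue}\ \le\ (1+\varepsilon)(1+2\varepsilon)\,ZV.\tag{3.3}$$

**Proposition 5.** *For a suitable $T=\mathrm{poly}$, the following holds initially and at the end of every epoch: $(1-5\varepsilon)\mathbf x$ satisfies the constraints of all proper routes.*

*Proof.* A non-empty proper route costs at least $d_i\ge1$ for each element $i$ that it services. It has at most $C$ services, so the initial $\mathbf x$ satisfies its constraint.

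We proceed by induction on the epochs. Routes with a single service are proper and $1-5\varepsilon\ge1/2$, so the induction hypothesis gives $V\le2\sum_ib_id_i$. Let $\mathbf x^\circ$ be the vector at the end of the current epoch. Within this epoch, $\mathbf x\ge\mathbf x^\circ$.

**Arcs are rarely blocked.** By (3.2) and (3.3), entry and exit arcs have volume at most $2^{O(L)}$. The same holds throughout the epoch for the service arcs of any element with $x_i^\circ>0$, since its coverage is below $Zb_i$.

Each blocking multiplies the volume by at least $1+\gamma/\kappa$. Each of these arcs that has two distinct prices is therefore blocked in $O(\kappa L/\gamma)$ phases. Choose $T$ so that this number is at most $\delta T$.

**Thinning a route.** Take a non-empty proper route $\mathbf a$. Let $D$ be the least scale with $D\ge d_i$ for all its elements, so that $D\le2c_a$. Rank its services by non-increasing weight, and let $W$ be the total weight of the ranks above $k$.

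Choose $s\in[1..k]$ uniformly, and remove the services whose rank is congruent to $s$ modulo $k$. The removed weight is at least that of the ranks $k,2k,3k,\dots$, which is at least $W/k=3\varepsilon W$. The remaining vector $\mathbf a'$ satisfies $\mathbb E\,\mathbf a'=(1-3\varepsilon)\mathbf a$.

Suppose $\mathbf a'\ne\mathbf 0_n$. It is served by a route in $G_D$ of cost at most $c_a$, whose deadhead parts may be taken to be simple paths. Mark the remaining services of rank at most $k$. They cut this route into at most $k+1$ pieces.

A piece of load zero receives the budget $1/2$. A piece of load $W'\ge1$ receives the least budget with $(1-\varepsilon)B\ge W'$, and then $B\le(1+3\varepsilon)W'$. The marked weights and the numbers $\lfloor B\rfloor$ total at most
$$\mathbf w^\top\mathbf a'+3\varepsilon W\le C.$$
In particular, the required budgets exist.

Use the partial sums of this total as declared values. Each piece becomes a stretch between candidate terminals in its network $(D,B)$, of load at most $(1-\varepsilon)B$. At each marked service, the exit value is the entry value plus $w_i$.

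**Averaging.** In each phase, replace the candidates by retained terminals and add inequality (ii) over these stretches. Then average over the $T$ phases.

At each marked service, the terms involving $\boldsymbol\pi$ cancel by (3.1). What remains is at most $6\delta$ from the entry and exit arcs, $2\delta$ from replacing the candidates, and $4\delta$ from surcharges on blocked arcs.

Every service of an element $i$, marked or not, earns at least $x_i^\circ$ in at least $(1-\delta)T$ phases. Therefore
$$-3\delta(k+1)\ \le\ \frac{c_a-(1-\delta)\,\mathbf a'^\top\mathbf x^\circ}{12D}+12\delta k.$$
This gives
$$(1-\delta)\,\mathbf a'^\top\mathbf x^\circ\le c_a+12D\cdot18\delta k\le(1+\varepsilon)c_a,$$
which also holds for $\mathbf a'=\mathbf 0_n$. Take expectations and use $(1-3\varepsilon)(1-\delta)\ge(1-5\varepsilon)(1+\varepsilon)$. □

**Theorem 1.** *Assume (A1) and (A2), and let $0<\varepsilon<1$. In time $m^{1+o(1)}(L/\varepsilon)^{O(1)}$, one can deterministically compute $\mathbf x\ge\mathbf 0_n$ such that $\mathbf a^\top\mathbf x\le c_a$ for every proper route and $\mathbf b^\top\mathbf x\ge(1-\varepsilon)\mathrm{OPT}$.*

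*Proof.* We analyse Algorithm 1 with $\varepsilon=1/(3k)$ and rescale $\varepsilon$ at the end. The output is feasible for the proper routes by Proposition 5.

If $\omega_i>0$ at the end of an epoch, then
$$Xe^{-(1+\delta)Z}/b_i\le x_i\le2d_i.$$
Since $X$ grows geometrically from $1/C$, there are $O((Z+L)/\varepsilon)$ epochs. Altogether we solve poly blocking sub-problems of size $O(m/\delta)$, so Proposition 3 gives the running time.

At termination, $\mathrm{cov}_i\ge Zb_i$ for all $i$. Apply Proposition 4 to an optimal solution of (1.1), and then use (3.2) and (3.3):
$$Z\cdot\mathrm{OPT}\ \le\ (1+\varepsilon)(1+2\varepsilon)ZV+V\ \le\ (1+5\varepsilon)ZV.$$
The output has value $(1-5\varepsilon)V\ge(1-10\varepsilon)\mathrm{OPT}$. □

### 3.4 Finite Precision

The estimates leave room for computing with poly-bit rationals.

- In Proposition 1, $\boldsymbol\pi$ may be replaced by any probability vector within $\eta/2$ in $\ell_1$-norm. This uses the spare term $\eta\mu/2$.
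- Thresholds are rounded down to a common dyadic grid, by a factor of at most two. This changes the counts of blocked phases and surcharged rounds only by a constant factor.
- Prices are rounded up to a common dyadic grid, which preserves (2.1) and (3.2). A walk in Proposition 2 meets at most $C$ account charges, and a slack of $\delta/4$ remains there. A stretch in Proposition 5 has $2^{O(L)}$ arcs, and the constant $18$ allows an extra $\delta$ per stretch.

Finally, every negative cycle or source–sink walk uses a cost segment of finite capacity. Infinite capacities can thus be replaced by the sum of the finite ones. After scaling, every call of [4] has integer data with poly bits.

### 3.5 The Intersection Sub-problem

**Theorem 2.** *Assume (A1) and (A2), and let $0<\varepsilon<1$. Let $\mathbf r\in\mathbb Z_+^n$ be a non-zero ray with entries below $2^L$, and let $t^*$ be the largest $t$ for which $t\mathbf r$ is feasible in (1.1). In time $m^{1+o(1)}(L/\varepsilon)^{O(1)}$, one can deterministically compute $t\ge(1-\varepsilon)t^*$ such that $t\mathbf r$ satisfies the constraints of all proper routes.*

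*Proof.* Run Algorithm 1 with a single weight $\omega$ and $\mathbf x=X\omega\,\mathbf r$, measuring the value of $\mathbf x$ by $X\omega$. Divide the initial $X$, the seeds of Section 3.1 and the tolerances by $\|\mathbf r\|_\infty$. Line 8 multiplies $\omega$ by $1-\sum_ir_iy_i$, and Line 9 tests whether $\sum_ir_i\,\mathrm{cov}_i\ge Z$.

While $\omega>0$, we have $\sum_ir_iy_i\le\gamma(Z+1)\le\delta$, and each element with $r_i>0$ has coverage below $Z$. The proofs of (3.3) and Proposition 5 therefore apply, now with $V\le2\max_id_i$. So does the bound on the number of epochs.

Proposition 4 with $\mathbf x^*=t^*\mathbf r$ gives $Zt^*\le(1+5\varepsilon)ZV$. Return $t=(1-5\varepsilon)V$ and rescale $\varepsilon$. □

## 4 Route Graphs for Vehicle Routing and Arc-Routing

### 4.1 Capacitated Vehicle Routing

Let $0$ be the depot. Suppose the travel costs satisfy the triangle inequality and $d_i=c(0,i)+c(i,0)>0$. They need not be symmetric.

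In the $ng$-route model [3], each customer $i$ has a neighbourhood $N_i\ni i$ of size at most $g$. The vertices of $G$ are $o$, $o'$ and the pairs $(i,S)$ with $i\in S\subseteq N_i$. For $j\notin S$, an arc of cost $c(i,j)$ services $j$ and leads from $(i,S)$ to
$$\big(j,\ (S\cap N_j)\cup\{j\}\big).$$
An arc of cost $c(0,j)$ services $j$ and leads from $o$ to $(j,\{j\})$. A deadhead arc of cost $c(i,0)$ leads from $(i,S)$ to $o'$. Thus $m=O(2^gn^2)$. The case $g=1$ gives $q$-routes.

The customer sequence of any walk remains allowed when it is started from the depot, because the memory sets can only shrink. Connecting its two ends to the depot proves (A2). Shortcutting shows that elementary routes are proper.

**Corollary 1.** *For these instances, with an unlimited fleet, one can compute in time $(2^gn^2)^{1+o(1)}(L/\varepsilon)^{O(1)}$ a feasible dual solution of the elementary `Set-Covering` LP. Its value is at least $1-\varepsilon$ times the `Set-Covering` bound over $ng$-routes.*

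For fixed $g$, this is almost linear in the size of the distance matrix.

### 4.2 Capacitated Arc-Routing

Let $(V,E)$ be a connected undirected road network with positive edge lengths. Give $G$ two opposite deadhead arcs for every edge, and two opposite service arcs for every required edge. Join $o$ and $o'$ to the depot at zero cost. Then $m=O(|E|)$.

The cheapest route servicing $i$ passes through both endpoints of $i$. Each endpoint is therefore within distance $d_i$ of the depot, which proves (A2). Any service can be replaced by deadheading along the same edge, so every route is proper.

**Corollary 2.** *For these instances, with an unlimited fleet and repeated services allowed, a feasible $(1-\varepsilon)$-optimal solution of (1.1) can be computed in time $|E|^{1+o(1)}(L/\varepsilon)^{O(1)}$. For a non-negative integer ray with $L$-bit entries, a feasible step length $t\ge(1-\varepsilon)t^*$ can be computed in the same time.*

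This is the total-cost model of [17, (4.4)], without cycle elimination.

## 5 Conclusions

For fixed accuracy, the `Set-Covering` bound of a capacitated routing model satisfying (A1) and (A2) can be approximated in time almost linear in the size of its route graph. The capacity enters only through its bit length.

The result is theoretical. The polynomial in $L/\varepsilon$ has a large degree, which we did not try to reduce, and we report no experiments. The algorithm returns a dual solution and not a list of routes. Fleet-size constraints, set-partitioning equalities and additional cutting planes are not covered.
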